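# Monotone and Separating Set Functions in the Loewner Order: Optimal Dimension and Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

An encoder $F$ of multisets is *monotone and separating* (MAS) when $S\subseteq T$ is equivalent to $F(S)\le F(T)$. Sarangi, Sverdlov, Dym and De showed that no finite-dimensional vector encoder of multisets in $\mathbb R^d$ has this property. We show that exact and stable encoders exist once vectors are replaced by symmetric matrices in the Loewner order, and we determine their cost.

For sum-pooling encoders of multisets with at most $k$ elements, the optimal dimension is $\Theta(k^2d)$, attained by one matrix of size $\Theta(k\sqrt d)$. We then require the violation of the order to lie, for all pairs in a cube, between constant multiples of $d_\subseteq^{\,\lambda}$ and $d_\subseteq$, where $d_\subseteq$ is the asymmetric earth mover distance. For $k\ge12$ this is possible exactly when $\lambda>2$, and the optimal dimension is
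$$\Theta\Big(k^2d\,\frac{\lambda}{\lambda-2}\Big).$$
Simpler orders do not suffice. Even a discontinuous encoder fails for every finite product of semidefinite cones of size below $k/3$, and, when $k\ge7$, for every finite product of Lorentz cones. Finally, we obtain an exact universal representation of continuous monotone set functions on infinite ground sets.

## 1 Introduction

In retrieval and entailment tasks, a query and a document are often multisets $S,T$ of vectors, and relevance means that $S$ is contained, or nearly contained, in $T$. One would like to encode the two multisets independently and read containment off their encodings.

Sarangi, Sverdlov, Dym and De [1] formalized this by asking for $F$ with values in $\mathbb R^m$ such that $S\subseteq T$ if and only if $F(S)\le F(T)$ coordinatewise. They proved that no such $F$ exists on an infinite ground set, even for multisets of size two. They therefore relaxed separation. Their model MASNet separates each fixed pair with positive probability over its parameters, and it satisfies a lower Hölder bound with exponent 2 in expectation. Every fixed choice of parameters still has false positives.

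**MAS functions with matrix values.** We keep exact separation and change the order. For symmetric matrices, write $X\preceq Y$ when $Y-X$ is positive semidefinite. This is the *Loewner order*. We call a matrix-valued encoder MAS if
$$S\subseteq T\iff F(S)\preceq F(T).$$
The setting of [1] is the case of diagonal matrices.

**Motivation for the Loewner order.** The practical advantages of the vector model survive. Summing positive semidefinite features gives monotonicity by construction. The containment test is an eigenvalue computation, and the hinge score is still convex in the encodings.

**Related works.** For finite ground sets, the coordinatewise problem is one of order dimension, going back to Dushnik [2] and Spencer [3]. Learned order embeddings have used vectors [4], boxes [5] and balls [6]. The idea of summing outer products and comparing the sums in the Loewner order comes from work on lexical entailment [7, 8].

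The bare existence of a matrix MAS function follows quickly from the classical theory of regular maps, surveyed in [9]. The neighborly embeddings of Kalai and Wigderson [10] similarly give dimension $O(k^2d)$ for the order defined by their moment cone. To our knowledge, the optimal matrix size, the quadratic lower bound and the trade-off with stability are new. For comparison, injective sum pooling needs only $O(kd)$ coordinates [11, 12]. Hölder stability in expectation was introduced in [13].

Our proofs build on several known techniques:

- dimension counting, as in [11, 12];
- the disjoint-balls argument of Boltjanskiĭ, Ryškov and Šaškin (see [9, Theorem 2.8]);
- Hunt and Kaloshin's use of nets and random projections to obtain Hölder inverses [14];
- the combination of Ramsey theory with chains of faces, developed by Averkov [16] and Saunderson [17] following Fawzi [15].

The last three papers concern linear representations of cones, while our obstruction concerns arbitrary encoders.

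**Summary of the goal.** We ask **(1)** which orders admit exact MAS functions on $\mathbb R^d$, **(2)** how many coordinates they need, **(3)** how stable a fixed encoder can be on all inputs, and **(4)** whether one encoder can represent all continuous monotone set functions.

### 1.1 Main results

**Existence and dimension.** For $k\ge2$, the least dimension of a continuous sum-pooling MAS function on multisets of at most $k$ points in $\mathbb R^d$ is $\Theta(k^2d)$. The least size of a single matrix is $\Theta(k\sqrt d)$ (Theorems 2 and 3).

**Non-existence for simple cones.** No encoder is MAS for a finite product of cones whose chains of faces are short compared with $k$ (Theorem 4). On uncountable ground sets, this extends the obstruction of [1] to ball embeddings and to small matrix blocks.

**Stability.** Our main result is the trade-off between dimension and worst-case stability (Theorems 6 and 7). For $k\ge12$, Lipschitz sum pooling attains the lower Hölder exponent $\lambda$ if and only if $\lambda>2$. The least dimension is then $\Theta(k^2d\,\lambda/(\lambda-2))$. Thus the exponent 2, which [1] attains in expectation, can be approached uniformly over all inputs but cannot be reached in finite dimension.

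**Monotone functions.** On a compact ground set, every continuous monotone set function is a continuous monotone function of one fixed MAS encoding (Theorem 8). Universality on infinite ground sets was left open in [1].

## 2 Existential characterization of matrix MAS functions

**Notation.** Let $\mathcal P_{\le k}(V)$ be the set of multisets of at most $k$ elements of $V$. We write $+$ for multiset union and abbreviate $S+\{x\}$ to $S+x$. Encoders take values in the block-diagonal symmetric matrices with $L$ blocks of sizes $n_1,\dots,n_L$. The *dimension* of such an encoder is
$$N=\sum_{b=1}^L \frac{n_b(n_b+1)}2 .$$
A *sum-pooling* encoder has the form
$$F(S)=\sum_{x\in S}A(x),\qquad A(x)\succeq0. \tag{1}$$
Unmarked norms are Euclidean for vectors and operator norms for matrices. The *hinge score* $\|X_+\|$ is the maximum of $0$ and the largest eigenvalue of $X$. It is subadditive and increasing in $X$, and it vanishes exactly when $X\preceq0$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

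**Proofs.** The main text gives sketches, and Appendix A gives complete proofs.

### 2.1 Prologue: the real line

**Example 1.** Let $v(x)=(1,x,\dots,x^k)^\top$ and $A(x)=v(x)v(x)^\top$. If $z$ is the coefficient vector of a polynomial $p$, then $z^\top F(S)z=\sum_{x\in S}p(x)^2$.

Suppose $S\not\subseteq T$. After cancelling common elements, $S$ is nonempty and disjoint from $T$. The polynomial $p(t)=\prod_{y\in T}(t-y)$ then gives $z^\top(F(S)-F(T))z>0$. Hence $F$ is MAS on $\mathcal P_{\le k}(\mathbb R)$.

One matrix thus carries a continuum of monotone scalar tests, one for each $z$. Different pairs may use different tests, as in the weak separability of [1], but all the tests are now stored in finitely many numbers.

### 2.2 Existence of MAS functions on $\mathbb R^d$

A map $w:\mathbb R^d\to\mathbb R^M$ is *$(k+1)$-regular* if it sends any $k+1$ distinct points to linearly independent vectors. One example is
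$$w(x)=\big(\langle a_j,x\rangle^i\big)_{0\le i\le k,\ 1\le j\le k(d-1)+1},\qquad a_j=(1,j,\dots,j^{d-1}). \tag{2}$$
Indeed, a nonzero vector is orthogonal to at most $d-1$ of the $a_j$. Given a point and $k$ others, some $\langle a_j,\cdot\rangle$ therefore distinguishes the first point from all the others. A polynomial of degree $k$ in this projection vanishes at the others but not at the first.

Given matrices $G_{b,i}\in\mathbb R^{n\times r}$, define
$$B_b(x)=\sum_i w_i(x)G_{b,i},\qquad A(x)=\bigoplus_{b=1}^L B_b(x)B_b(x)^\top. \tag{3}$$

**Theorem 2 (Existence).** *Let $w$ be $C^1$ and $(k+1)$-regular, and suppose*
$$Lr(n-kr)>(k+1)d.$$
*For almost every $G$, the encoder given by (1) and (3) is MAS on $\mathcal P_{\le k}(\mathbb R^d)$.*

For example, one may use a single block with $r=\lceil\sqrt d\rceil$ and $n=(2k+1)r+1$. One may also use $d$ blocks with $r=1$ and $n=2k+2$. Both choices have $N=O(k^2d)$.

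**Proof sketch.** A false positive puts the columns of each $B_b(x)$ in the span of the columns at $k$ other points. This imposes $Lr(n-kr)$ conditions, while the points have only $(k+1)d$ degrees of freedom.

### 2.3 A matching lower bound

**Theorem 3 (Dimension of exact encoders).** *Let $A$ be continuous on a nonempty open set $V\subseteq\mathbb R^d$. If the encoder (1) is MAS on $\mathcal P_{\le k}(V)$, then, for every block structure,*
$$N\ge\lfloor k^2/4\rfloor\, d.$$

**Proof sketch.** Add points to a multiset one at a time, each time reducing the kernel of its encoding as much as possible. After $s$ points, the restriction of $A(x)$ to the kernel factors locally as $B(x)B(x)^\top$. The factor lies in a linear space of some dimension $D_s$, and $\sum_sD_s\le N$.

For $j=\lfloor(k-s)/2\rfloor$ points in disjoint balls, a collision of the map $\sum_i10^{-i}B(x_i)$ would produce a false positive. This map is therefore injective, which forces $D_s\ge jd$.

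### 2.4 Non-existence of MAS functions for simple cones

A closed convex cone $K$ in a finite-dimensional space defines the comparison $u\le_Kv\iff v-u\in K$. Its *height* is the largest number of strict inclusions in a chain of nonempty faces. A half-line has height 1, and the cone of $n\times n$ positive semidefinite matrices has height $n$. A Lorentz cone, which describes containment of Euclidean balls, has height 2.

**Theorem 4 (Long chains of faces are necessary).** *Let $V$ be uncountable, and let $K=K_1\times\dots\times K_m$, where each factor has height at most $h\ge1$. If $k\ge3h+1$, no function on $\mathcal P_{\le k}(V)$ is MAS for $\le_K$.*

The function need not be continuous or of the form (1). The number of factors and their finite dimensions are unrestricted.

**Proof sketch.** Choose points $x_i$ and twins $x_i'$ that the encoder barely distinguishes from them. Widen an interval $S\subseteq T$ by repeatedly deleting $x_i$ from $S$ and adding $x_i'$ to $T$. In each factor, the face generated by $F(T)-F(S)$ must stay the same at one of $h+1$ steps. That factor then accepts the twin as a member of $T$. Ramsey's theorem supplies a single twin accepted by all factors.

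Consequently, every matrix MAS function on $\mathbb R^d$ has a block of size at least $k/3$. A continuous one also has $N\ge kd$, because it is injective. Thus, even among all continuous encoders, the matrix size $k\sqrt d$ has the optimal growth in each variable when the other is fixed.

## 3 Stability of matrix MAS functions

### 3.1 Uniform Hölder separability

Following [1], for $|S|\le|T|$ let
$$d_\subseteq(S,T)=\min_\tau\sum_{x\in S}\|x-\tau(x)\|,$$
where $\tau$ ranges over injections from $S$ to $T$, respecting multiplicities. For $|S|>|T|$ we set $d_\subseteq(S,T)=1$.

**Definition 5.** Let $\lambda>0$. An encoder on $\mathcal P_{\le k}([0,1]^d)$ is *$\lambda$-stable* if there are $c,C>0$ such that, for all $S,T$,
$$c\,d_\subseteq(S,T)^\lambda\le\big\|(F(S)-F(T))_+\big\|\le C\,d_\subseteq(S,T). \tag{4}$$

A stable encoder is MAS. For sum pooling, the upper inequality is equivalent to $A$ being Lipschitz. Singletons give one direction. The other follows from $F(S)-F(T)\preceq\sum_{x\in S}(A(x)-A(\tau(x)))$, and from the boundedness of $A$ when $|S|>|T|$.

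### 3.2 Stable encoders from hat functions

As in [1], we use hat-shaped features, here at every dyadic scale. For $\ell\ge0$ and $p\in2^{-\ell}\mathbb Z^d\cap[0,1]^d$, put
$$\varphi_{\ell,p}(x)=\prod_{i=1}^d\max\{0,\,1-2^\ell|x_i-p_i|\},\qquad w_{\ell,p}=\alpha_\ell\varphi_{\ell,p},\qquad \alpha_\ell=\frac{2^{-\ell}}{(\ell+1)^2}. \tag{5}$$

**Theorem 6 (Every exponent above 2 is attainable).** *Let $\lambda>2$ and $\kappa=\lambda/(\lambda-2)$, and suppose*
$$Lr(n-2kr)>2\kappa kd.$$
*Use the features (5) in (3), with independent standard Gaussian entries in all the matrices $G_{b,\ell,p}$. Almost surely, the resulting encoder is $\lambda$-stable.*

A single block with $r=\lceil\sqrt{\kappa d}\rceil$ and $n=4kr+1$ suffices. So do $\lceil\kappa d\rceil$ blocks with $r=1$ and $n=4k+1$. Both have $N=O(\kappa k^2d)$. The matrices are drawn once, and (4) then holds for all pairs simultaneously.

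**Proof sketch.** If $d_\subseteq(S,T)=\delta$, some cluster contains more elements of $S$ than of $T$ and lies at distance of order $\delta$ from all other elements. The hats at scale $\delta$ reproduce the indicator of this cluster. With high probability, some unit vector $z$ makes $B_b(x)^\top z$ zero outside the cluster and a fixed vector of length well above $\delta^{\lambda/2}$ inside it. The failure probabilities are summable over nets at all scales.

### 3.3 The cost of approaching exponent 2

**Theorem 7 (Dimension of stable encoders).** *Let $k\ge12$. If a sum-pooling encoder is $\lambda$-stable, then $\lambda>2$ and*
$$N\ge\frac{(k-10)(k-11)\,d}{4(\lambda-2)}.$$

**Proof sketch.** Apply the argument for Theorem 3 to the increments $B(x)-B(x+\delta e_1)$. With $j$ of order $k-s$, this gives about $\delta^{-jd}$ weighted sums in a $D_s$-dimensional ball of radius of order $\delta$. Stability keeps them about $\delta^{\lambda/2}$ apart. Comparing volumes gives $D_s(\lambda-2)\ge2jd$.

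**Summary.** Since $\kappa=1+2/(\lambda-2)$, Theorems 2, 3, 6 and 7 give Table 1.

| Requirement | Least dimension $N$ | Least size of a single matrix |
|---|---|---|
| MAS, $k\ge2$ | $\Theta(k^2d)$ | $\Theta(k\sqrt d)$ |
| $\lambda$-stable, $\lambda>2$, $k\ge12$ | $\Theta\big(k^2d\,\frac{\lambda}{\lambda-2}\big)$ | $\Theta\big(k\sqrt{d\lambda/(\lambda-2)}\big)$ |
| $\lambda$-stable, $\lambda\le2$, $k\ge12$ | impossible | impossible |

*Table 1. Continuous sum-pooling encoders on $\mathcal P_{\le k}([0,1]^d)$.*

The lower bounds use only singleton queries. They therefore also hold for continuous encoders with $F(\{y\})\succeq0$ and $F(T)\succeq\sum_{y\in T}F(\{y\})$. This includes pooling positive semidefinite features over pairs or larger tuples.

### 3.4 Monotone universality

A set function $f$ with values in $\mathbb R^m$ is *monotone* if $S\subseteq T$ implies $f(S)\le f(T)$ coordinatewise.

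**Theorem 8 (Universality).** *Let $V\subset\mathbb R^d$ be compact, and let $F$ be a continuous monotone matrix encoder on $\mathcal P_{\le k}(V)$. The following are equivalent.*

1. *$F$ is MAS.*
2. *Every continuous monotone $f:\mathcal P_{\le k}(V)\to\mathbb R^m$ equals $M\circ F$ for some continuous $M$, defined on the whole matrix space, such that $X\preceq Y$ implies $M(X)\le M(Y)$.*

**Proof sketch.** Compactness bounds $f(S)-f(T)$ by a modulus of continuity applied to the hinge score. A one-sided version of McShane's formula [18] then defines $M$.

For $V=[0,1]^d$ and $k\ge2$, universal monotone sum pooling therefore has optimal latent dimension $\Theta(k^2d)$ in the Loewner order. By the impossibility theorem of [1], no finite latent dimension suffices in the coordinatewise order.

## 4 Neural modeling of matrix MAS functions

Formula (3) is a small change to a Deep Sets model [19]. The elementwise network outputs rectangular matrices, and the map $B\mapsto BB^\top$ replaces the final nonnegative activation. The model is monotone for every parameter value. It can be trained with the score $\|(F(S)-F(T))_+\|$.

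Suppose the penultimate layer is $C^1$ and includes a $(k+1)$-regular map, such as (2), alongside any learned features. The whole layer is then regular, so Theorem 2 applies after training. An arbitrarily small Gaussian perturbation of the last linear layer makes the trained model exactly MAS with probability one.

## 5 Conclusion and future work

Multiset containment in $\mathbb R^d$ has exact, stable, finite-dimensional representations in the Loewner order. For sum pooling, we have determined their dimension up to absolute constants, jointly in $k$, $d$ and the Hölder exponent. It remains open whether general continuous matrix encoders can improve on dimension $k^2d$, and whether general Lipschitz matrix encoders can reach exponents at most 2.

## 6 Limitations

- Theorems 3 and 7 cover sum pooling and the extension after Table 1. Theorem 4 covers all encoders, but it needs an uncountable ground set and does not cover linear images of product cones.
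- The stable encoder uses an infinite series of features. The constants in (4) depend on $k,d,\lambda$ and the draw, and we have not optimized them.
- Exact separation assumes real arithmetic. We report no experiments.

## References

[1] S. Sarangi, Y. Sverdlov, N. Dym, A. De. Monotone and separable set functions: characterizations and neural models. NeurIPS, 2025. arXiv:2510.23634.

[2] B. Dushnik. Concerning a certain set of arrangements. *Proc. Amer. Math. Soc.* 1, 1950.

[3] J. Spencer. Minimal scrambling sets of simple orders. *Acta Math. Acad. Sci. Hungar.* 22, 1971.

[4] I. Vendrov, R. Kiros, S. Fidler, R. Urtasun. Order-embeddings of images and language. ICLR, 2016.

[5] L. Vilnis, X. Li, S. Murty, A. McCallum. Probabilistic embedding of knowledge graphs with box lattice measures. ACL, 2018.

[6] R. Suzuki, R. Takahama, S. Onoda. Hyperbolic disk embeddings for directed acyclic graphs. ICML, 2019.

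[7] D. Bankova, B. Coecke, M. Lewis, D. Marsden. Graded hyponymy for compositional distributional semantics. *J. Language Modelling* 6, 2018.

[8] M. Lewis. Compositional hyponymy with positive operators. RANLP, 2019.

[9] P. Blagojević, W. Lück, G. Ziegler. On highly regular embeddings. arXiv:1305.7483.

[10] G. Kalai, A. Wigderson. Neighborly embedded manifolds. *Discrete Comput. Geom.* 40, 2008.

[11] N. Dym, S. Gortler. Low-dimensional invariant embeddings for universal geometric learning. *Found. Comput. Math.*, 2025.

[12] T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS, 2023.

[13] Y. Davidson, N. Dym. On the Hölder stability of multiset and graph neural networks. ICLR, 2025.

[14] B. Hunt, V. Kaloshin. Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces. *Nonlinearity* 12, 1999.

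[15] H. Fawzi. On representing the positive semidefinite cone using the second-order cone. *Math. Program.* 175, 2019.

[16] G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM J. Appl. Algebra Geom.* 3, 2019.

[17] J. Saunderson. Limitations on the expressive power of convex cones without long chains of faces. arXiv:1902.06401.

[18] E. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.* 40, 1934.

[19] M. Zaheer et al. Deep Sets. NeurIPS, 2017.

[20] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

## Appendix A. Proofs of the technical results

### A.1 Existence: proof of Theorem 2

Monotonicity follows from $A\succeq0$. Suppose $F(S)\preceq F(T)$ although $S\not\subseteq T$. After cancelling common elements, there is an $x\in S$ that does not occur in $T$, and $A(x)\preceq F(T)$. Choose distinct points $y_1,\dots,y_k$, different from $x$, that include the support of $T$.

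If $B_b(y_i)^\top z=0$ for all $i$, then $A(x)\preceq F(T)$ forces $B_b(x)^\top z=0$. Hence there are $C_{b,i}\in\mathbb R^{r\times r}$ with
$$B_b(x)-\sum_{i=1}^kB_b(y_i)C_{b,i}=0\qquad(b=1,\dots,L). \tag{6}$$

Regard the left side as a $C^1$ map of $(G,x,y_1,\dots,y_k,C)$ into $\mathbb R^{Lnr}$, on the open set where the points are distinct. It is linear in $G$. By regularity, the matrices $B_b(x),B_b(y_1),\dots,B_b(y_k)$ can be prescribed freely through $G$, so the map is a submersion.

The solutions of (6) therefore form a $C^1$ manifold of dimension
$$\dim G+(k+1)d+Lkr^2-Lnr<\dim G,$$
where $\dim G$ is the number of parameters. The projection of this manifold to parameter space has measure zero, and it contains every $G$ for which separation fails. ∎

### A.2 Lower bounds: proofs of Theorems 3 and 7

Both proofs rest on the following lemma. It turns linear relations among factors of $A$ into Loewner inequalities.

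**Lemma 9.** *Let $A\succeq0$ be continuous on a nonempty open set $V\subseteq\mathbb R^d$, and let $F$ be given by (1). For each $s=0,\dots,k-1$ there are a multiset $T_s$ of size $s$, an open ball $O_s\subseteq V$, and a continuous map $B$ from $O_s$ to a linear space of matrices of dimension $D_s$, with the following properties.*

*(a) $\sum_sD_s\le N$.*

*(b) Let $x,u_1,\dots,u_p\in O_s$. Let real numbers $c_i$ and positive integers $m_i$ satisfy*
$$\sum_ic_i=1,\qquad\sum_im_i\le k-s,\qquad\sum_i\frac{c_i^2}{m_i}\le\frac45.$$
*Form $T$ by adding $m_i$ copies of each $u_i$ to $T_s$. Then*
$$\big\|(A(x)-F(T))_+\big\|\le10\,\Big\|B(x)-\sum_ic_iB(u_i)\Big\|^2.$$

*(c) If $A$ is Lipschitz, so is $B$.*

**Proof.** *The multisets.* Start with $T_0=\emptyset$. Given $T_s$, let $Z_s=\ker F(T_s)$, and let $\Pi$ be the orthogonal projection onto $Z_s$. Choose $y\in V$ maximizing the rank of $\Pi A(y)\Pi$, and put $T_{s+1}=T_s+y$.

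All these matrices are block diagonal. Let $e_b$ be the dimension of $Z_s$ in block $b$, and let $r_b$ be the rank of $\Pi A(y)\Pi$ in that block. By positive semidefiniteness, $Z_{s+1}=Z_s\cap\ker A(y)$, which has dimension $e_b-r_b$ in block $b$.

*The factorization.* Let $R$ be a block-diagonal matrix whose columns form an orthonormal basis of the range of $\Pi A(y)\Pi$. The matrix $P(x)=R^\top A(x)R$ is uniformly positive definite on a small ball around $y$. On this ball define
$$W(x)=A(x)RP(x)^{-1/2},\qquad E(x)=A(x)-W(x)W(x)^\top,\qquad B(x)=\Pi W(x).$$
Blocks with $r_b=0$ contribute no columns. These maps are continuous, and they are Lipschitz if $A$ is. This proves (c).

The matrix $E(x)$ is a Schur complement of $A(x)$, so $E(x)\succeq0$. Its compression $\Pi E(x)\Pi$ is the corresponding Schur complement of $\Pi A(x)\Pi$. It therefore has rank
$$\operatorname{rank}(\Pi A(x)\Pi)-\sum_br_b,$$
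which is zero by the choice of $y$. Since $E(x)\succeq0$, we conclude that $E(x)\Pi=0$.

*Proof of (a).* The matrix $B(x)$ is block diagonal, its columns lie in $Z_s$, and $R^\top B(x)=P(x)^{1/2}$ is symmetric. These conditions define a linear space of dimension
$$D_s=\sum_b\left[e_br_b-\binom{r_b}2\right]=\sum_b\left[\binom{e_b+1}2-\binom{e_b-r_b+1}2\right].$$
The sum over $s$ telescopes and is at most $N$.

*Proof of (b).* Choose $\gamma>0$ with $F(T_s)\succeq\gamma(I-\Pi)$. Take the ball $O_s$ around $y$ so small that, for all $x,x'\in O_s$,
$$10k\|W(x)-W(x')\|^2\le\gamma/2,\qquad\|E(x)-E(x')\|\le\gamma/2.$$
Put
$$\Delta=W(x)-\sum_ic_iW(u_i)=\sum_ic_i\big(W(x)-W(u_i)\big).$$
Cauchy–Schwarz gives $\sum_i|c_i|\le\sqrt k$, so $10\|\Delta\|^2\le\gamma/2$. For every vector $z$,
$$W(x)^\top z=\sum_ic_iW(u_i)^\top z+\Delta^\top\Pi z+\Delta^\top(I-\Pi)z.$$
Apply Cauchy–Schwarz with weights $m_i$, $10$ and $10$. Since $\sum_ic_i^2/m_i+\frac1{10}+\frac1{10}\le1$, we obtain
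$$W(x)W(x)^\top\preceq\sum_im_iW(u_i)W(u_i)^\top+10\|\Pi\Delta\|^2I+\frac\gamma2(I-\Pi).$$
Because $E\succeq0$ and $E\Pi=0$, we also have
$$E(x)\preceq E(u_1)+\frac\gamma2(I-\Pi)\preceq\sum_im_iE(u_i)+\frac\gamma2(I-\Pi).$$
Adding the two inequalities gives $A(x)\preceq F(T)+10\|\Pi\Delta\|^2I$. Finally, $\Pi\Delta=B(x)-\sum_ic_iB(u_i)$. ∎

**Proof of Theorem 3.** Fix $s\le k-2$ and let $j=\lfloor(k-s)/2\rfloor$. Choose disjoint open balls $U_1,\dots,U_j\subset O_s$ that avoid $T_s$. On their product define
$$\Psi(x_1,\dots,x_j)=\sum_{i=1}^j10^{-i}B(x_i).$$
Suppose two distinct tuples $(x_i)$ and $(x_i')$ have the same image, and let $a$ be the first index where they differ. Then
$$B(x_a)=B(x_a')+\sum_{i>a}10^{a-i}\big(B(x_i')-B(x_i)\big).$$
Give $x_a'$ multiplicity 2 and every other term on the right multiplicity 1. The coefficients sum to 1, the multiplicities sum to at most $2j\le k-s$, and
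$$\sum_i\frac{c_i^2}{m_i}\le\frac12+\frac2{99}<\frac45.$$
Lemma 9 gives $A(x_a)\preceq F(T)$ for a multiset $T$ of size at most $k$ that does not contain $x_a$. This contradicts separation.

Thus $\Psi$ is continuous and injective on an open subset of $\mathbb R^{jd}$. Invariance of domain gives $D_s\ge jd$. Summing over $s$,
$$N\ge d\sum_{t=2}^k\lfloor t/2\rfloor=d\lfloor k^2/4\rfloor.\qquad∎$$

**Proof of Theorem 7.** By (4), $A$ is Lipschitz. Apply Lemma 9 on $(0,1)^d$. Fix $s\le k-12$ and put $j=\lfloor(k-s)/4\rfloor-2\ge1$. Choose disjoint closed balls $U_1,\dots,U_j\subset O_s$ of positive radius that avoid $T_s$. Below, $c$ and $C$ denote positive constants independent of the small parameter $\delta$.

Write $x^+=x+(\delta,0,\dots,0)$, and let $\Lambda_i$ be the set of $x\in2\delta\mathbb Z^d$ with $x,x^+\in U_i$. Then $|\Lambda_i|\ge c\delta^{-d}$. On $\Lambda_1\times\dots\times\Lambda_j$ define
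$$\Psi(\mathbf x)=\sum_{i=1}^j10^{-i}\big(B(x_i)-B(x_i^+)\big).$$
Since $B$ is Lipschitz, $\|\Psi(\mathbf x)\|\le C\delta$.

Let $\mathbf x\ne\mathbf y$ first differ at index $a$. Then $10^a(\Psi(\mathbf x)-\Psi(\mathbf y))$ equals $B(x_a)$ minus
$$B(x_a^+)+B(y_a)-B(y_a^+)+\sum_{i>a}10^{a-i}\big(B(x_i^+)-B(x_i)+B(y_i)-B(y_i^+)\big).$$
Give the first three terms multiplicity 4 and all other terms multiplicity 1. The coefficients sum to 1, the multiplicities sum to at most $4j+8\le k-s$, and
$$\sum_i\frac{c_i^2}{m_i}\le\frac34+\frac4{99}<\frac45.$$
For small $\delta$, every element of the resulting multiset $T$ is at distance at least $\delta$ from $x_a$. Stability and Lemma 9 give
$$c\delta^\lambda\le\big\|(A(x_a)-F(T))_+\big\|\le C\|\Psi(\mathbf x)-\Psi(\mathbf y)\|^2.$$

We have found at least $c\delta^{-jd}$ points, pairwise at least $c\delta^{\lambda/2}$ apart, in a ball of radius $C\delta$ in a normed space of dimension $D_s$. Comparing volumes,
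$$c\delta^{-jd}\le\big(1+C\delta^{1-\lambda/2}\big)^{D_s}.$$
Letting $\delta\to0$ shows that $\lambda>2$ and $D_s\ge2jd/(\lambda-2)$. Since $j\ge(k-s-11)/4$,
$$N\ge\frac{2d}{\lambda-2}\sum_{t=12}^k\frac{t-11}4=\frac{(k-10)(k-11)d}{4(\lambda-2)}.\qquad∎$$

### A.3 Stable encoders: proof of Theorem 6

Put $q=Lr(n-2kr)$. By hypothesis, we can choose $\beta$ with
$$\frac{\lambda kd}q<\beta<\frac\lambda2-1.$$
Define
$$\rho_\ell=2^{-\lambda\ell/2},\qquad\eta_\ell=\frac{2^{-\beta\ell}\alpha_\ell}{\sqrt{2^{d+1}k}}.$$
Then $\rho_\ell/\eta_\ell\to0$. Constants below may depend on all parameters and on the draw, but not on $\ell$, $S$ or $T$.

At each level, the functions $\varphi_{\ell,p}$ sum to 1 on the cube, and at most $2^d$ of them are nonzero at any point. Also, $\varphi_{\ell,p}(x)>0$ implies $\|x-p\|_\infty<2^{-\ell}$.

**Step 1: the upper inequality.** Level $\ell$ has $(2^\ell+1)^d$ grid points. Gaussian tail bounds and the Borel–Cantelli lemma show that, almost surely, $\|G_{b,\ell,p}\|\le C\sqrt{\ell+1}$ for all $b,\ell,p$. The level-$\ell$ part of $B_b$ therefore has supremum norm and Lipschitz constant at most
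$$C2^\ell\alpha_\ell\sqrt{\ell+1}=C(\ell+1)^{-3/2}.$$
These bounds are summable. Hence every $B_b$ is bounded and Lipschitz, and so is $A$.

**Step 2: isolating one cluster.** An *$\ell$-pattern* is a pair $(X,Y)$ of subsets of the cube with $X\ne\emptyset$, $|X|+|Y|\le2k$, and $\|x-y\|_\infty\ge2\cdot2^{-\ell}$ for all $x\in X$ and $y\in Y$. Call it *good* if there are a block $b$, a unit vector $z\in\mathbb R^n$ and a vector $g\in\mathbb R^r$ such that
$$\|g\|\ge\eta_\ell,\qquad B_b(x)^\top z=g\ \ (x\in X),\qquad B_b(y)^\top z=0\ \ (y\in Y).$$
We claim that a fixed $\ell$-pattern fails to be good with probability at most $2^{-\beta q\ell}$.

Regard $w(x)$ as a square-summable sequence. Let $u_0$ equal $1/\alpha_\ell$ at the indices $(\ell,p)$ for which $\varphi_{\ell,p}$ is nonzero somewhere on $X$, and let it vanish at all other indices. Then $\langle u_0,w(\cdot)\rangle$ equals 1 on $X$ and 0 on $Y$, and
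$$\|u_0\|\le\sqrt{2^{d+1}k}/\alpha_\ell.$$
The orthogonal projection $u$ of $u_0$ onto the span of $w(X\cup Y)$ has the same properties.

Extend $u_1=u/\|u\|$ to an orthonormal basis $u_1,\dots,u_t$ of this span, where $t\le2k$. The matrices
$$\Gamma_{b,i}=\sum_{\ell',p}u_i(\ell',p)\,G_{b,\ell',p}$$
are independent $n\times r$ standard Gaussian matrices. For $x\in X\cup Y$ we have $B_b(x)=\sum_i\langle u_i,w(x)\rangle\Gamma_{b,i}$. So, if $z$ is orthogonal to all columns of $\Gamma_{b,2},\dots,\Gamma_{b,t}$, then
$$B_b(x)^\top z=\mathbf 1_X(x)\,\frac{\Gamma_{b,1}^\top z}{\|u\|}\qquad(x\in X\cup Y).$$

Condition on all $\Gamma_{b,i}$ with $i\ge2$, and choose $n-2kr$ orthonormal vectors $z$ of this kind in each block. The resulting vectors $\Gamma_{b,1}^\top z$ have $q$ entries in total, and these are independent standard Gaussians. The pattern is good if any entry has absolute value at least $2^{-\beta\ell}$. Each entry falls below this threshold with probability at most $2^{-\beta\ell}$, which proves the claim.

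**Step 3: all scales at once.** Fix a $\rho_\ell$-net of the cube in the supremum norm with at most $C\rho_\ell^{-d}$ points. It contains at most $C2^{\lambda kd\ell}$ patterns of level $\ell$. Since $\beta q>\lambda kd$, the failure probabilities are summable over all these patterns and all $\ell$. Almost surely, therefore, every $\ell$-pattern in the $\ell$-th net is good for all large $\ell$.

Fix a draw with this property and the property of Step 1. Let $H\ge1$ be a common Lipschitz constant of the $B_b$ for the supremum norm on the cube. Choose $\ell_0$ so that, for $\ell\ge\ell_0$, all net patterns are good and
$$H\rho_\ell\le\frac{\eta_\ell}{12k}. \tag{7}$$

**Step 4: the lower inequality.** Let $\delta=d_\subseteq(S,T)>0$. Take the least $\ell\ge\ell_0$ with $8k^2\sqrt d\,2^{-\ell}<\delta$. Since $\delta\le k\sqrt d$, we have $2^{-\ell}\ge c\delta$.

Join two points of $S+T$ when their supremum distance is less than $4\cdot2^{-\ell}$. Each connected component has Euclidean diameter at most $8k\sqrt d\,2^{-\ell}$. Suppose every component contained at least as many elements of $T$ as of $S$, counted with multiplicity. Then $|S|\le|T|$, and matching within components would cost less than $\delta$, which is impossible. So some component $X$ contains more elements of $S$ than of $T$. Let $Y$ be the union of the other components.

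Round $X$ and $Y$ to the $\ell$-th net. Since $\rho_\ell\le2^{-\ell}$, the rounded sets form an $\ell$-pattern. Let $b,z,g$ witness that it is good. By (7), every original point $x\in X\cup Y$ satisfies
$$\big\|B_b(x)^\top z-\mathbf 1_X(x)g\big\|\le\frac{\|g\|}{12k},$$
and consequently
$$\Big|\,\|B_b(x)^\top z\|^2-\mathbf 1_X(x)\|g\|^2\Big|\le\frac{\|g\|^2}{4k}.$$
Place $z$ in block $b$ and sum over the at most $2k$ elements of $S$ and $T$. This gives
$$z^\top(F(S)-F(T))z\ge\|g\|^2-2k\frac{\|g\|^2}{4k}\ge\frac{\eta_\ell^2}2\ge\rho_\ell^2=2^{-\lambda\ell}\ge c^\lambda\delta^\lambda.\qquad∎$$

### A.4 Simple cones: proof of Theorem 4

We use two standard facts about a closed convex cone [20, §18]. A point lies in the relative interior of the smallest face containing it. If a face contains a sum of elements of the cone, it contains every summand.

Suppose $F=(F_1,\dots,F_m)$ is MAS. For $S\subseteq T$, let $\Phi_j(S,T)$ be the smallest face of $K_j$ containing $F_j(T)-F_j(S)$. Monotonicity and the second fact give
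$$S'\subseteq S\subseteq T\subseteq T'\ \Longrightarrow\ \Phi_j(S,T)\subseteq\Phi_j(S',T'). \tag{8}$$

**Step 1: choosing points.** For a finite set $P\subset V$, consider the map
$$x\longmapsto\big(F(S+x)\big)_{S\subseteq P,\ |S|<k}$$
into a Euclidean space. Call $x$ *crowded over $P$* if every neighborhood of its image has infinite preimage. Euclidean space has a countable base, so only countably many points are not crowded over $P$.

By Ramsey's theorem, there is an integer $M$ such that every coloring of the $(h+1)$-subsets of $\{1,\dots,M\}$ with $(h+1)^m$ colors has a homogeneous set of size $2h+1$. Since $V$ is uncountable, we can choose distinct points $x_1,\dots,x_M$ with each $x_i$ crowded over $\{x_1,\dots,x_{i-1}\}$.

**Step 2: choosing twins.** We choose further distinct points $x_M',\dots,x_1'$, in that order. When choosing $x_i'$, consider the finitely many triples $(j,S,T)$ with
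$$S\subseteq\{x_1,\dots,x_{i-1}\},\qquad S+x_i\subseteq T\subseteq\{x_1,\dots,x_M,x_{i+1}',\dots,x_M'\},\qquad|T|\le k.$$
For each triple, $F_j(T)-F_j(S+x_i)$ lies in the relative interior of $\Phi_j(S+x_i,T)$. It therefore stays in $K_j$ after any sufficiently small perturbation within the span of that face.

Since $x_i$ is crowded, we can choose a new point $x_i'$ for which all the differences $F_j(S+x_i)-F_j(S+x_i')$ are this small. For all the triples we then have
$$F_j(S+x_i)-F_j(S+x_i')\in\operatorname{span}\Phi_j(S+x_i,T)\ \Longrightarrow\ F_j(S+x_i')\le_{K_j}F_j(T). \tag{9}$$

**Step 3: every factor accepts some twin.** Let $I=\{i_0<\dots<i_h\}$. For $0\le t\le h+1$ put
$$S_t=\{x_{i_a}:a<t\},\qquad T_t=\{x_i:i\in I\}\cup\{x_{i_a}':a\ge t\}.$$
All these sets have size at most $2h+2\le k$. By (8), the $h+2$ faces $\Phi_j(S_t,T_t)$ decrease with $t$. The height bound gives an index $t=t_j(I)\in\{0,\dots,h\}$ with
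$$\Phi_j(S_t,T_t)=\Phi_j(S_{t+1},T_{t+1}).$$

Write $i=i_t$, so that $S_{t+1}=S_t+x_i$. By (8), the face on the left contains both $F_j(S_t+x_i)-F_j(S_t)$ and $F_j(S_t+x_i')-F_j(S_t)$. Their difference thus lies in the span of the face on the right. Monotonicity and (9) yield
$$F_j(\{x_i'\})\le_{K_j}F_j(S_t+x_i')\le_{K_j}F_j(T_{t+1}). \tag{10}$$

**Step 4: all factors accept the same twin.** Color each $I$ by $(t_1(I),\dots,t_m(I))$. Let $J$ be a homogeneous set of size $2h+1$, with color $(t_1,\dots,t_m)$, and let $i$ be its middle element. Put
$$U=\{x_a:a\in J\}\cup\{x_a':a\in J,\ a>i\}.$$
Then $|U|=3h+1\le k$ and $x_i'\notin U$.

For each factor $j$, choose an $(h+1)$-subset $I\subset J$ that contains $i$ and exactly $t_j$ smaller elements. The corresponding set $T_{t_j+1}$ lies in $U$, so (10) gives $F_j(\{x_i'\})\le_{K_j}F_j(U)$. This holds for every $j$, contradicting separation. ∎

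### A.5 Universality: proof of Theorem 8

We give $\mathcal P_{\le k}(V)$ its usual topology as a disjoint union of symmetric powers of $V$. It is compact.

**(1) implies (2).** It suffices to treat scalar $f$. For $t\ge0$ define
$$\omega_0(t)=\max\big\{f(S)-f(T):\|(F(S)-F(T))_+\|\le t\big\}.$$
This function is nonnegative, bounded and nondecreasing. Any sequence of pairs whose hinge scores tend to zero has a limit point $(S,T)$ with $F(S)\preceq F(T)$. Then $S\subseteq T$, so $f(S)\le f(T)$. Hence $\omega_0(t)\to0$ as $t\to0$.

Let $\omega$ be the infimum of all nondecreasing affine majorants of $\omega_0$. It is concave and nondecreasing. For each $\varepsilon>0$, some function $\varepsilon+Ct$ is a majorant, so $\omega(t)\to\omega(0)=0$ as $t\to0$. In particular, $\omega$ is continuous and subadditive. Define
$$M(X)=\max_S\Big[f(S)-\omega\big(\|(F(S)-X)_+\|\big)\Big].$$
Each term is nondecreasing in $X$, and $|M(X)-M(Y)|\le\omega(\|X-Y\|)$. At $X=F(T)$, every term is at most $f(T)$ by the definition of $\omega_0$, with equality for $S=T$. Thus $M\circ F=f$.

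**(2) implies (1).** Fix $S$ and let $f(T)=-\min\{1,d_\subseteq(S,T)\}$. This function is continuous, monotone and nonpositive, and it vanishes exactly when $S\subseteq T$. Write $f=M\circ F$ with $M$ monotone. If $F(S)\preceq F(T)$, then $0=f(S)\le f(T)$, and hence $S\subseteq T$. ∎
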